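\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{Online Learning with Seed Oversampling:\\ Horizon-Free Scaled Regret for Budgeted Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
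\maketitle

\begin{abstract}
We study budgeted influence maximization semi-bandits with linear generalization of edge weights. For a network with $n$ nodes, $m$ edges and $d$-dimensional edge features, Wang, Yang, Xu and Truong bounded the $(1-1/\ee)$-scaled regret over $T$ rounds by $\tO(dnm\sqrt T)$. We give a polynomial-time algorithm whose scaled regret is $O(nd\ln^{14}n)$. The bound does not depend on the horizon, the number of edges, the costs, the budget or any reward gap. For $d\le n$, a lower bound shows that it is the best horizon-free guarantee up to the logarithmic factor. The main idea is that a fractional seeding which barely attains the approximation ratio must reach almost the same nodes as the unknown optimum, once its seeds are oversampled. The oversampled cascade then serves as a baseline against which the first-order estimation error of the optimum cancels.
\end{abstract}

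\section{Introduction}
In a stochastic multi-armed bandit, an agent chooses repeatedly among actions with unknown reward distributions and is charged for its shortfall from the best action. If the best action is NP-hard to find, the usual yardstick is the \emph{$\eta$-scaled regret}, in which the agent's reward is first divided by an attainable approximation ratio $\eta$. The usual algorithms pass optimistic parameter estimates to an approximation oracle. Their worst-case guarantees grow like $\sqrt T$ in the number of rounds.

Influence maximization (IM) semi-bandits are a standard example. The agent seeds some nodes of a directed network, influence spreads by the Independent Cascade model \cite{kempe}, and the agent sees the outcome of every edge that starts at an activated node. Here $\eta=1-1/\ee$. Suppose that the network has $n$ nodes and $m$ edges, and that the edge weights are linear in known $d$-dimensional features. Under a cardinality constraint, Wen et al.\ \cite{wen} proved a scaled regret of $\tO(dnm\sqrt T)$, where $\tO$ hides logarithmic factors. Wang, Yang, Xu and Truong \cite{source} introduced the variant Lin-IMB-L, with node costs and a budget that must hold in expectation. Their main theorem gives the same rate for a randomized method called cumulative oversampling.

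Other work has reduced the factor in front of $\sqrt T$. Without features, Wang and Chen \cite{wangchen} obtain $\tO(nm\sqrt T)$. With features, the bound of Liu et al.\ \cite{liu23} for triggered arms specializes to $\tO(dn\sqrt{mT})$. Under further variance-modulated smoothness conditions \cite{liu22,liu23}, it becomes $\tO(B_vd\sqrt T)$ for a smoothness coefficient $B_v$. Recent results on probing independent random variables \cite{zhuo,hu,harada} give the rate $\tO(n\sqrt{mT})$ when the edges are taken as the variables. Bounds logarithmic in the horizon are known \cite{wangchen,perrault}, but they scale with inverse reward gaps. The same kind of instance dependence appears in logarithmic approximation regret for unconstrained submodular bandits \cite{zhou}, and in constant regret against a known satisficing threshold \cite{feng}.

\medskip\noindent\textbf{Our contribution.} We show that the factor $\sqrt T$ is unnecessary, and we identify what replaces it. Let $\OPT$ be the optimal expected reward per round. Our polynomial-time algorithm for Lin-IMB-L satisfies
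\[
R^{\eta}(T)\le O(nd\ln^{14}n)-\frac{T\cdot\OPT}{8n}
\]
on every instance (Theorem~\ref{thm:main}). The result also holds under a hard cardinality constraint $K\ge2$. Since $R^\eta(T)\le nT$, it implies $R^\eta(T)=\tO(n\sqrt{dT})$, and one may always take $d\le m$. For $d\le n$ and horizons up to a constant times $nd$, every algorithm has worst-case scaled regret $\Omega(n\min\{d,T\})$ (Theorem~\ref{thm:lower}). Hence the minimax scaled regret, maximized over horizons, is $\tilde\Theta(nd)$ when $d\le n$.

The negative term comes from the classical margin between $1-(1-1/n)^n$ and $1-1/\ee$ \cite{nwf}. That margin alone does not explain the rate. It converts a bound $A\sqrt T$ against the larger ratio into one of order $A^2n/\OPT$, which is at least $n^2d$ even if $A=n\sqrt d$. We prove $\tO(nd)$ against the larger ratio itself, and use the margin only to replace $\ln(nT)$ by $\ln n$.

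Several ingredients are borrowed. The concave sampling scheme is the lottery rounding of Dughmi \cite{dughmi}, and concave relaxations were applied to IM in \cite{karimi}. Pessimism relative to a baseline comes from safe policy improvement \cite{baseline}. Our change-of-weights lemma is a truncated relative of the Hellinger stability bound in \cite{zhuo}. The estimator draws on clipped design matrices \cite{ruan,zhang}, the contraction argument for Lewis weights \cite{cohen} and online debiasing \cite{deshpande}. The exploration routine combines proportional fairness with halving in the spirit of Clarkson \cite{clarkson}, and the solver is a switching subgradient method \cite{polyak}. To our knowledge, the oversampled baseline and the resulting rate are new.

The constants and the power of the logarithm are large, and we make no claim about practical performance. We do not treat arbitrary black-box oracles, and we do not determine the optimal rate for $d>n$.

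\section{Budgeted IM Semi-Bandits}\label{sec:model}
Let $\mathcal D=(\cV,\cE)$ be a simple directed graph with $n\ge2$ nodes and $m\ge1$ edges. Given weights $w\in[0,1]^\cE$, a \emph{realization} $\bw$ has independent coordinates $\bw(e)\sim\mathrm{Bern}(w(e))$. We write $\E_w$ for the corresponding expectation. Let $I(S,\bw)$ be the set of nodes reachable from $S\subseteq\cV$ along edges with $\bw(e)=1$, including $S$, and let $f(S,w)=\E_w|I(S,\bw)|$.

The \emph{feedback of $S$} consists of the set $\cE^o(S)$ of edges that start in $I(S,\bw)$, together with their realizations. It determines $I(S',\bw)$ for every $S'\subseteq S$. We list these edges in breadth-first order $e_1,e_2,\dots$. Thus the existence and identity of $e_j$ are determined by $S$ and $\bw(e_1),\dots,\bw(e_{j-1})$. For a vector $z$ indexed by nodes, put $z(S)=\sum_{u\in S}z_u$.

\begin{problem}[Lin-IMB-L \cite{source}]
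The agent knows $\mathcal D$, positive node costs $\bc$, a budget $B>0$, a horizon $T$ and features $\bx_e\in\mathbb R^d$. The true weights are $\bar w(e)=\bx_e^\top\theta^*\in[0,1]$, with $\theta^*$ unknown. In round $t$ the agent picks $S_t$ and sees its feedback under a fresh realization. It seeks to maximize $\E\sum_{t\le T}f(S_t,\bar w)$ subject to $\E\sum_{t\le T}\bc(S_t)\le B$.
\end{problem}

Let $b=B/T$. Let $S^*$ be a random set that maximizes $\E f(S^*,\bar w)$ subject to $\E\,\bc(S^*)\le b$, and call the maximum $\OPT$. Averaging the laws of $S_1,\dots,S_T$ shows that the best total reward is $T\cdot\OPT$. As in \cite{source}, the scaled regret is
\[
R^\eta(T)=T\cdot\OPT-\frac1\eta\,\E\sum_{t=1}^Tf(S_t,\bar w),\qquad\eta=1-1/\ee .
\]

We make two reductions. First, we replace the $m\times d$ feature matrix by an orthonormal basis of its column space (by one zero column if that space is trivial). This does not increase $d$, and it gives $d\le m$, $\|\bx_e\|\le1$ and $\|\theta^*\|\le\sqrt m\le n$.

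Second, we may assume $b\ge c_{\min}:=\min_u\bc(u)$, so that $\OPT\ge1$. Indeed, if $b<c_{\min}$ then $\PP(S^*\ne\emptyset)\le b/c_{\min}$. Multiplying the probabilities of the nonempty sets by $c_{\min}/b$ shows that the optimum at budget $c_{\min}$ is at least $(c_{\min}/b)\OPT$. We run the algorithm at budget $c_{\min}$ with probability $b/c_{\min}$, and otherwise never seed. This respects the budget and preserves the guarantee \eqref{eq:reward} below.

\section{Fractional Seeding and Oversampling}\label{sec:offline}
Let $\cZ=\{z\in[0,1]^\cV:\ip{\bc}{z}\le b\}$ and $q=n$. For $z\in\cZ$, let $\pi(z)$ be the law of the set produced by $q$ independent draws, each of which returns node $u$ with probability $z_u/q$ and otherwise returns nothing. Node $u$ is seeded with probability at most $z_u$, so the expected cost is at most $b$.

For a hard constraint $|S_t|\le K$ with $2\le K\le n$, take unit costs and $b=q=K$. Then $\OPT$ is at least the value of the best $K$-set. All proofs use only that $2\le q\le n$ and $z(\cV)\le q$ on $\cZ$, so they cover both settings.

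Put $h(y)=1-(1-y/q)^q$ and $\gamma=h(1)$. Since $(1-1/q)^q\le\ee^{-1-1/(2q)}\le\ee^{-1}\big(1-\frac1{2q+1}\big)$, we have
\begin{equation}\label{eq:margin}
\gamma\ge\eta+\frac1{7n}.
\end{equation}
Let $R_v=\{u:v\in I(\{u\},\bw)\}$ be the reverse reachable set of $v$. The normalized reward
\[
F(z,w):=\frac1n\E_{S\sim\pi(z)}f(S,w)=\frac1n\sum_v\E_w\,h\big(z(R_v)\big)
\]
is concave in $z$, and $\nabla F$ denotes its gradient in $z$. Define $z^*\in\cZ$ by $z^*_u=\PP(u\in S^*)$, and let $f^*(w)=\E f(S^*,w)/n$. The law of $S^*$ stays fixed as $w$ varies.

Fix an integer $L\ge\log_2(200n^2)$, so that $L\ge10$. To \emph{oversample} $z$, form two independent sets $S'$ and $S''$, each the union of $2L$ independent samples from $\pi(z)$. Let $P=I(S',\bw)\cap I(S'',\bw)$. With $S^*,S',S'',\bw$ independent, define
\[
Q(z,w)=\frac{\E_w|P|}{n},\qquad
\sigma(z,w)=\frac{\E_w|P\,\triangle\,I(S^*,\bw)|}{n},\qquad
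s(z,w)=\frac{(\sigma(z,w)-2\ee^{-L})_+}{24L^2}.
\]
Oversampled sets are only simulated, so they use no budget. The following inequality is proved in Appendix~\ref{app:offline}.

\begin{theorem}\label{thm:offline}
For all $z\in\cZ$ and $w\in[0,1]^\cE$,
\[
F(z,w)+\ip{\nabla F(z,w)}{z^*-z}\ \ge\ \gamma f^*(w)+s(z,w).
\]
\end{theorem}

At a maximizer of $F(\cdot,w)$ the inner product is nonpositive. So either the maximizer beats the ratio $\gamma$ with room to spare, or its oversampled cascade nearly coincides with the cascade of $S^*$ on the same realization.

\section{Online Learning Algorithm for Lin-IMB-L}\label{sec:alg}
The algorithm keeps a confidence \emph{box} $W=\prod_e[w^-_e,w^+_e]\subseteq[0,1]^\cE$, with center $w^\circ$ and half-widths $\rho_e$. We measure the uncertainty of an edge by
\[
\chi_e=\frac{\rho_e^2}{w^\circ_e(1-w^\circ_e)}=\frac{w^+_e-w^-_e}{w^+_e+w^-_e}\cdot\frac{w^+_e-w^-_e}{2-w^+_e-w^-_e},
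\]
with $\chi_e=0$ if $\rho_e=0$. We measure the uncertainty of a seed set by
\[
U_W(S,w)=\E_w\min\Big\{1,\sum_{e\in\cE^o(S)}\chi_e\Big\},\qquad U_W(S)=\max_{w\in W}U_W(S,w).
\]
The function $U_W(\cdot,w)$ is an average of truncated coverage functions. It is therefore monotone and submodular, and it vanishes at $\emptyset$. Hence $U_W(\cdot)$ is subadditive. Neither factor in $\chi_e$ grows when the interval shrinks, so $U_W(S)$ does not grow when $W$ shrinks.

There are $L$ phases, with parameters
\[
\Delta_k=2^{-k},\qquad\tau_k=\frac{\Delta_k}{4L^2},\qquad\varepsilon_k=\frac{\Delta_k}{10^9L^5},\qquad\lambda_k=1+\frac k{L^2}.
\]
Phase $k$ produces a box $W_k$, a price vector $p_k\in\mathbb R_{\ge0}^\cV$, a number $V_k$ and a list of points $z^i\in\cZ$. Writing $\avg$ for the average over this list, let $\bar z_k=\avg z^i$ and $Q_k(w)=\avg Q(z^i,w)$. The list of phase $0$ is the single point $0$. In phase $k$ a point is scored by its worst-case advantage over the previous oversampled baseline:
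\[
G_k(z,w)=F(z,w)-\gamma Q_{k-1}(w),\qquad J_k(z)=\min_{w\in W_k}G_k(z,w).
\]
Both functions are concave in $z$. The surviving points form the convex sets
\[
\cZ_k(\lambda)=\big\{z\in\cZ:\ \ip{p_j}{z}\le\lambda\text{ and }J_j(z)\ge V_j-\lambda\Delta_j\text{ for all }1\le j<k\big\}.
\]
Let $\cZ_k=\cZ_k(\lambda_k)$ and $\cZ_k^+=\cZ_k(\lambda_{k+1})$. The gap between these two sets absorbs numerical error.

\begin{algorithm}[ht]
\KwData{$\mathcal D$, costs $\bc$, per-round budget $b$, features $\bx_e$, parameter $L$}
\KwResult{$S_1,\dots,S_T$ (the run is cut off after round $T$)}
Initialization: $W_0=[0,1]^\cE$, $\bar z_0=0$, $Q_0\equiv0$\;
\For{$k=1,\dots,L$}{
Run \texttt{EXPLORE}, which plays points of $\cZ_k^+$ and returns $W_k$ and $p_k$\;
Run \texttt{PLAN}, which returns $V_k$ and the list that defines $\bar z_k$ and $Q_k$\;}
In every remaining round, draw $S_t\sim\pi(\bar z_L)$\;
\caption{Seed Oversampling}\label{alg}
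\end{algorithm}

The two subroutines are constructed in Appendix~\ref{app:sub}. A call \emph{succeeds} if it meets the specification in the corresponding lemma below. If a call cannot be completed, the algorithm plays $z=0$ from then on. We call a computation \emph{efficient} if it takes time polynomial in $2^L$. We work with real arithmetic, including elementary functions and symmetric eigendecompositions.

\begin{lemma}[\texttt{EXPLORE}]\label{lem:explore}
Suppose that all earlier calls succeeded. In phase $k$, \texttt{EXPLORE} is efficient and uses $O(dL^{13}/\Delta_k)$ rounds. With conditional probability at least $1-2^{-2L}$, each of these rounds draws from $\pi(z)$ for some $z\in\cZ_k^+$, we have $\bar w\in W_k\subseteq W_{k-1}$, and
\begin{equation}\label{eq:price}
\ip{p_k}{\zeta}\le1\quad\forall\zeta\in\cZ_k,\qquad\qquad U_{W_k}(S)\le\varepsilon_k\big(1+p_k(S)\big)\quad\forall S\subseteq\cV .
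\end{equation}
\end{lemma}

\begin{lemma}[\texttt{PLAN}]\label{lem:plan}
Suppose that all earlier calls succeeded. In phase $k$, \texttt{PLAN} is efficient and uses no rounds. With conditional probability at least $1-2^{-2L}$, it returns $V_k$ and a nonempty list of pairs $(z^i,w^i)\in\cZ_k^+\times W_k$ such that $\ip{p_k}{z^i}\le\lambda_{k+1}$ and
\begin{gather}
\avg G_k(z^i,w^i)\le V_k\le J_k(\bar z_k)+\tau_k,\label{eq:value}\\
\avg\ip{\nabla F(z^i,w^i)}{\zeta-z^i}\le2\tau_k\qquad\forall\zeta\in\cZ_k.\label{eq:stationary}
\end{gather}
In particular, $\bar z_k\in\cZ_{k+1}$.
\end{lemma}

\section{Regret Analysis}\label{sec:regret}
An optimistic analysis charges round $t$ with $f(S_t,\tilde w_t)-f(S_t,\bar w)$, where $\tilde w_t$ is the optimistic estimate. This charge is of first order in the estimation error. If the uncertainty of a cascade is $\nu$, its normalized reward is known only to within about $\sqrt\nu$. Since $\nu$ decays like $1/t$, the charges add up to order $\sqrt T$.

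We estimate a difference instead. If two cascades disagree on an expected fraction $\sigma$ of the nodes, the difference of their normalized rewards varies by only $O(\sqrt{\sigma\nu}+\nu)$ over the box. Theorem~\ref{thm:offline} lets us keep $\sigma$ within logarithmic factors of $\nu$ for as long as there is any regret left to incur.

\begin{theorem}\label{thm:main}
For every integer $L\ge\log_2(200n^2)$, Algorithm~\ref{alg} spends at most $b$ per round in expectation, runs in time polynomial in $2^L$ and $d$ apart from drawing the sets $S_t$, and satisfies
\begin{equation}\label{eq:reward}
\E\sum_{t=1}^Tf(S_t,\bar w)\ \ge\ (\gamma-3n2^{-L})\,T\cdot\OPT-O(ndL^{14}).
\end{equation}
In particular, for $L=\lceil\log_2(200n^2)\rceil$ it runs in polynomial time and
\[
R^\eta(T)\le O(nd\ln^{14}n)-\frac{T\cdot\OPT}{8n}.
\]
For $L=\lceil\log_2(200n^2T)\rceil$, its $\gamma$-scaled regret is $O(nd\ln^{14}(nT))$. All hidden constants are absolute.
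\end{theorem}

\noindent\textit{Proof sketch (the full proof is in Appendix~\ref{app:regret}).}
Suppose that the baseline of phase $k$ disagrees with the optimal cascade on a fraction $O(L^2\Delta_k)$ of the nodes. Then the target score $\gamma(f^*(w)-Q_{k-1}(w))$ is within $\Delta_k/L$ of a single number $\bar D$ throughout $W_k$. Theorem~\ref{thm:offline} gives
\[
V_k\ge\bar D-2\Delta_k/L+\Omega\big(\avg s(z^i,w^i)\big).
\]
Every point played after this phase therefore falls short of $\gamma f^*(\bar w)$ by at most $2\Delta_k$.

If $V_k$ exceeds $\bar D$ by slightly more than $\Delta_k$, no later point falls short at all. Otherwise $\avg s(z^i,w^i)=O(\Delta_k)$, and the new baseline is accurate enough for the next phase. The algorithm does not need to know which case occurred. Phase $k$ lasts $\tO(d/\Delta_k)$ rounds and loses $O(n\Delta_k)$ in each, so every phase costs $\tO(nd)$.\hfill$\square$

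\medskip
The following lower bound, proved in Appendix~\ref{app:lower}, holds regardless of running time.

\begin{theorem}\label{thm:lower}
Let $k=\min\{d-1,\lfloor n/2\rfloor\}\ge16$ and $1\le T\le nk/128$. There are an $n$-node network, $d$-dimensional features, costs and a budget with the following property. Every algorithm that respects the budget for all admissible $\theta^*$ has $R^\eta(T)\ge n\min\{T,k\}/64$ for some $\theta^*$.
\end{theorem}

\appendix
\section{Regret analysis of Algorithm~\ref{alg}}\label{app:regret}
\subsection{Definitions}
The \emph{shortfall} of $z\in\cZ$ is $\gamma f^*(\bar w)-F(z,\bar w)$. Let $\sigma_k=\avg\sigma(z^i,\bar w)$, averaged over the list of phase $k$. The algorithm may eliminate $z^*$, so the proof tracks a substitute for it.

\begin{definition}
A point $\zeta\in\cZ$ is a \emph{witness of strength $\kappa\ge0$} for a box $W$ if $\zeta\ge\kappa z^*$ coordinatewise and
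\begin{equation}\label{eq:witness}
F(z,w)+\ip{\nabla F(z,w)}{\zeta-z}\ge\gamma f^*(w)+\kappa\,s(z,w)\qquad\forall z\in\cZ,\ w\in W.
\end{equation}
\end{definition}

By Theorem~\ref{thm:offline}, $z^*$ is a witness of strength $1$ for every box. By concavity, any $\zeta\in\cZ$ with $F(\zeta,w)\ge\gamma f^*(w)$ on all of $W$ is a witness of strength $0$. A convex combination of witnesses is a witness, with the same combination of strengths. A witness remains one if the box shrinks or the strength is lowered.

By a \emph{simulation} we mean a Monte Carlo estimate, to accuracy $2^{-O(L)}$, of the mean of an efficiently samplable variable in $[-1,1]$. Each subroutine call makes $2^{O(L)}$ simulations. By Hoeffding's inequality, $2^{O(L)}$ samples per simulation make all of them accurate except with probability $2^{-3L}$. We treat simulations as accurate and add this probability to the failure probability of the call.

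\subsection{Preliminaries \& concentration results}
We first bound how much a statistic of a cascade can vary over a box.

\begin{lemma}[Change of weights]\label{lem:change}
Let $W$ be a box.
\begin{enumerate}
\item[(a)] For all $S$ and all $w\in W$, we have $\ee^{-2}U_W(S,w^\circ)\le U_W(S,w)\le\ee^2U_W(S,w^\circ)$.
\end{enumerate}
Next, let $\Xi$ be a random object that is independent of $\bw$ and whose law does not depend on $w$. Let $S$ be determined by $\Xi$, and let $\phi\in[0,1]$ be a function of $\Xi$ and the feedback of $S$. Put $\Phi(w)=\E_w\phi$, and let $\nu\ge\E\,U_W(S)$.
\begin{enumerate}
\item[(b)] For all $w,w'\in W$, we have $|\sqrt{\Phi(w)}-\sqrt{\Phi(w')}|\le3\sqrt\nu$.
\item[(c)] If $\Xi$ can be sampled and $\phi$ evaluated efficiently, then $m$ simulations of accuracy $\tau/(2m)$ yield $w'\in W$ with $\Phi(w')\le\min_W\Phi+3\nu+\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
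Reveal $e_1,e_2,\dots$, but stop before any edge that would take the running sum of $\chi_e$ above $1$. Call the result, together with $\Xi$, the \emph{stopped transcript}. Let $\mathcal G$ be the event that no edge was withheld. It is determined by the stopped transcript, and $\PP_w(\mathcal G^c)\le\E\,U_W(S,w)$.

Fix $w\in W$, and let $w_t=w^\circ+t(w-w^\circ)$ and $\nu_t=\E\,U_W(S,w_t)$. For a function $\psi\in[0,1]$ of the stopped transcript, let $\Psi(t)=\E_{w_t}\psi$. For $0\le t<1$ and each revealed edge $e=e_j$, put
\[
\xi_j=(w(e)-w^\circ_e)\,\frac{\bw(e)-w_t(e)}{w_t(e)(1-w_t(e))},
\]
with $\xi_j=0$ if $\rho_e=0$. Given $\Xi$, the probability of a transcript is a product of affine functions of $t$ whose logarithmic derivatives are the $\xi_j$. Hence
\[
\Psi'(t)=\E_{w_t}\Big[\psi\sum_j\xi_j\Big],\qquad
\Psi''(t)=\E_{w_t}\Big[\psi\Big(\sum_j\xi_j\Big)^2\Big]-\E_{w_t}\Big[\psi\sum_j\xi_j^2\Big].
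\]
By concavity, $w_t(e)(1-w_t(e))\ge(1-t)w^\circ_e(1-w^\circ_e)$. So under $w_t$ the $\xi_j$ are martingale differences with conditional variances at most $\chi_{e_j}/(1-t)$. Therefore $\E_{w_t}(\sum\xi_j)^2=\E_{w_t}\sum\xi_j^2\le\nu_t/(1-t)$. Using Cauchy--Schwarz and $\psi^2\le\psi\le1$, we get
\begin{equation}\label{eq:derivs}
|\Psi'(t)|\le\sqrt{\frac{\Psi(t)\nu_t}{1-t}},\qquad|\Psi''(t)|\le\frac{\nu_t}{1-t}.
\end{equation}

(a) Take $S$ deterministic and $\psi=\min\{1,\sum_{e\in\cE^o(S)}\chi_e\}$. This is a function of the stopped transcript, because it equals $1$ on $\mathcal G^c$. Then $\Psi(t)=\nu_t$, so $|\Psi'|\le\Psi/\sqrt{1-t}$. The claim follows from Gr\"onwall's inequality and $\int_0^1(1-t)^{-1/2}dt=2$.

(b) Take $\psi=\phi\ind_{\mathcal G}$, and note that $\Psi(0)$ does not depend on $w$. Integrating \eqref{eq:derivs} gives $|\sqrt{\Psi(1)}-\sqrt{\Psi(0)}|\le\sqrt\nu$. Also $0\le\Phi(w)-\Psi(1)\le\nu$. Thus $\sqrt{\Phi(w)}-\sqrt{\Psi(0)}\in[-\sqrt\nu,2\sqrt\nu]$ for every $w\in W$.

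(c) With the same $\psi$, Taylor's formula gives $|\Psi(1)-\Psi(0)-\Psi'(0)|\le\int_0^1(1-t)|\Psi''(t)|\,dt\le\nu$. Write $w(e)=w^\circ_e+\vartheta_e\rho_e$ with $\vartheta_e\in[-1,1]$. Then
\[
\Phi(w)-\Psi(0)-\sum_eg_e\vartheta_e\in[-\nu,2\nu],\qquad
g_e=\E_{w^\circ}\Big[\phi\ind_{\mathcal G}\ind\{e\in\cE^o(S)\}\frac{\rho_e(\bw(e)-w^\circ_e)}{w^\circ_e(1-w^\circ_e)}\Big],
\]
where $g_e=0$ if $\rho_e=0$. The integrand lies in $[-1,1]$ because $\rho_e\le\min\{w^\circ_e,1-w^\circ_e\}$. Simulate each $g_e$, and choose $\vartheta_e\in\{-1,1\}$ opposite in sign to the estimate. This minimizes $\sum_eg_e\vartheta_e$ to within $\tau$.
\end{proof}

We turn to estimation. Even under a fixed seed distribution, the design is adaptive, since the outcome of one edge decides whether another is seen. General adaptive designs inflate confidence intervals by a factor $\sqrt d$ \cite{khamaru}. We avoid this loss by learning a preconditioner on one batch of rounds and running stochastic gradient descent on others.

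\begin{lemma}\label{lem:stage}
Let $\pi$ be a fixed law on seed sets, and let $N\le2^{10L}$ be a positive integer. Suppose we know numbers $\beta_e\in[2^{-8L},1]$ with $\beta_e\ge\bar w(e)(1-\bar w(e))$. From $O(NL^4)$ rounds played from $\pi$, we can efficiently compute $\hat w_e$ and $\varrho_e\ge0$ such that, with probability at least $1-2^{-5L}$,
\[
|\hat w_e-\bar w(e)|\le\varrho_e\quad\forall e,\qquad\qquad
\E\min\Big\{1,\sum_{e\in\cE^o(S)}\frac{\varrho_e^2}{\beta_e}\Big\}\le\frac{2\ee^5d}{N}.
\]
The expectation is over a fresh round with $S\sim\pi$ and weights $\bar w$.
\end{lemma}

\begin{proof}
Let $H=30L$ and $\mu=\ee^{-H}$. Let $\mathcal M$ be the set of symmetric $d\times d$ matrices with spectrum in $[\ee^{-H},\ee^H]$. For $M\in\mathcal M$ and the feedback of one round, define
\begin{gather*}
\ell_j=\frac{\bx_{e_j}^\top M^{-1}\bx_{e_j}}{\beta_{e_j}},\qquad\omega_j=\frac1{1+\ell_1+\dots+\ell_j},\qquad\ell=\sum_j\ell_j,\\
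A(M)=\mu I+\sum_j\frac{\omega_j}{\beta_{e_j}}\bx_{e_j}\bx_{e_j}^\top,\qquad
\mathbf y(M)=\sum_j\frac{\omega_j}{\beta_{e_j}}\bx_{e_j}\bw(e_j).
\end{gather*}
Since $\ell\le\ee^Hn^22^{8L}$,
\begin{equation}\label{eq:clip}
\tfrac12\min\{1,\ell\}\le\frac{\ell}{1+\ell}\le\sum_j\omega_j\ell_j\le\ln(1+\ell)\le2H .
\end{equation}
Also $\bx_{e_j}\bx_{e_j}^\top/\beta_{e_j}\preceq\ell_jM$ and $\mu I\preceq M$, so $A(M)\preceq3HM$.

\emph{Step 1: the preconditioner.} Let $\Gamma(M)=N\,\E A(M)$. Let $\hat\Gamma(M)$ be $N$ times the average of $A(M)$ over one batch of $N_1=400NH^4$ rounds. Both maps take values in $\mathcal M$, because $N(1+n^22^{8L})\le\ee^H$. Give $\mathcal M$ the Thompson metric
\[
\dist(M,M')=\min\{t\ge0:\ee^{-t}M\preceq M'\preceq\ee^tM\},
\]
under which it is compact. If $M'\preceq\ee^tM$ with $t\ge0$, then $\ell_j(M')\ge\ee^{-t}\ell_j(M)$. Hence $\omega_j(M')\le\ee^t\omega_j(M)$ and $A(M')\preceq\ee^tA(M)$. So $\Gamma$ and $\hat\Gamma$ are nonexpansive. By Lemma~\ref{lem:lh}, the maps $M\mapsto\Gamma(M)^{1-1/H}$ and $M\mapsto\hat\Gamma(M)^{1-1/H}$ are contractions of $\mathcal M$ with factor $1-1/H$.

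Let $M^*$ be the fixed point of the first map. It does not depend on the batch, and $\dist(M^*,\Gamma(M^*))\le1$. The matrix $N\Gamma(M^*)^{-1/2}A(M^*)\Gamma(M^*)^{-1/2}$ has mean $I$ and norm at most $3\ee HN$. Lemma~\ref{lem:chernoff}, with deviation $1/(2H)$, shows that $\dist(\hat\Gamma(M^*),\Gamma(M^*))\le1/H$ except with probability $2d\ee^{-4H}$. Condition on a batch for which this holds.

Start from $M_0=I$ and iterate $M_{i+1}=\hat\Gamma(M_i)^{1-1/H}$. Then $\dist(M_{i+1},M^*)\le(1-1/H)\dist(M_i,M^*)+1/H$. So $M:=M_{H^2}$ satisfies $\dist(M,M^*)\le1+H\ee^{-H}\le2$. The triangle inequality gives $\dist(\Gamma(M),M)\le2+1+2$, that is,
\begin{equation}\label{eq:sandwich}
\ee^{-5}M\preceq N\,\E A(M)\preceq\ee^5M .
\end{equation}
Set $\varrho_e=\|M^{-1/2}\bx_e\|$. Then $\E\sum_j\omega_j\ell_j\le\operatorname{tr}(M^{-1}\E A(M))\le\ee^5d/N$. With \eqref{eq:clip}, this proves the second claim.

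\emph{Step 2: the estimates.} Take $N_2=1000NH^2$ new rounds, and let $(A_i,\mathbf y_i)$ be their values of $(A(M),\mathbf y(M))$. With $\alpha=1/(3H)$ and $\theta_0=0$, put
\[
\theta_i=\theta_{i-1}+\alpha M^{-1}(\mathbf y_i-A_i\theta_{i-1}).
\]
Let $B_i=M^{-1/2}A_iM^{-1/2}$ and $\bar B=\E B_i$. Then $0\preceq\alpha B_i\preceq I$, and $\bar B\succeq\ee^{-5}I/N$ by \eqref{eq:sandwich}. We have $M^{-1/2}(\mathbf y_i-A_i\theta^*)=\xi_i-\mu M^{-1/2}\theta^*$, where, summing over the feedback of round $i$,
\[
\xi_i=M^{-1/2}\sum_j\frac{\omega_j}{\beta_{e_j}}\bx_{e_j}\big(\bw(e_j)-\bar w(e_j)\big).
\]
Both $e_j$ and $\omega_j\le1$ are determined before $\bw(e_j)$ is revealed, and $\bw(e_j)$ has conditional variance at most $\beta_{e_j}$. Therefore $\E\xi_i=0$ and $\E\xi_i\xi_i^\top\preceq\bar B$.

Fix an edge $e$. Define backwards $r_{N_2}=M^{-1/2}\bx_e$ and $r_{i-1}=(I-\alpha B_i)r_i$. Then $\|r_i\|\le\varrho_e$, and $r_i$ depends only on rounds after $i$. Unrolling the recursion gives
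\begin{equation}\label{eq:error}
\bx_e^\top(\theta_{N_2}-\theta^*)=-r_0^\top M^{1/2}\theta^*+\alpha\sum_{i=1}^{N_2}r_i^\top\xi_i-\alpha\mu\sum_{i=1}^{N_2}r_i^\top M^{-1/2}\theta^*.
\end{equation}
Since $(I-\alpha B_i)^2\preceq I-\alpha B_i$ and $r_i$ is independent of $B_i$,
\begin{equation}\label{eq:energy}
\E\|r_{i-1}\|^2\le\E\|r_i\|^2-\alpha\,\E[r_i^\top\bar Br_i].
\end{equation}
We bound the three terms of \eqref{eq:error} in turn.
\begin{itemize}
\item By \eqref{eq:energy}, $\E\|r_0\|^2\le\exp(-\alpha\ee^{-5}N_2/N)\varrho_e^2\le\ee^{-2H}\varrho_e^2$. So the first term has root mean square at most $n\ee^{-H/2}\varrho_e$.
\item The summands of the second term are martingale differences in reverse time. Its mean square is at most $\alpha^2\sum_i\E[r_i^\top\bar Br_i]$, which is at most $\alpha\varrho_e^2$ by telescoping \eqref{eq:energy}.
\item The third term is at most $N_2n\ee^{-H/2}\varrho_e$ in absolute value.
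\end{itemize}
Each root mean square is at most $\varrho_e/6$. By Markov's inequality for the squared error, the error exceeds $\varrho_e$ in absolute value with probability at most $1/4$.

Repeat Step 2 independently $8H+1$ times, and let $\hat w_e$ be the median of the values $\bx_e^\top\theta_{N_2}$. By Hoeffding's inequality, $|\hat w_e-\bar w(e)|>\varrho_e$ has probability at most $\ee^{-H}$. The total failure probability is at most $2d\ee^{-4H}+m\ee^{-H}\le2^{-5L}$. The number of rounds is $N_1+(8H+1)N_2=O(NL^4)$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $\pi$ be a fixed law on seed sets, let $2^{-7L}\le\varepsilon\le1$, and let $W$ be a box containing $\bar w$. From $O(dL^6/\varepsilon)$ rounds played from $\pi$, we can efficiently compute a box $W'\subseteq W$ such that, with probability at least $1-2^{-3L}$, both $\bar w\in W'$ and $\E_{S\sim\pi}U_{W'}(S,\bar w)\le\varepsilon$.
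\end{lemma}

\begin{proof}
Let $N=\lceil128\ee^5dL/\varepsilon\rceil\le2^{10L}$. Start with $\beta_e=1$, and run $8L$ stages on fresh rounds. In each stage, apply Lemma~\ref{lem:stage} and intersect the interval of each edge with $[\hat w_e-\varrho_e,\hat w_e+\varrho_e]$. If the new center satisfies $w^\circ_e(1-w^\circ_e)<\beta_e/4$, halve $\beta_e$.

This keeps $\beta_e$ a valid variance bound. Indeed, $w^\circ_e$ is the midpoint of $\bar w(e)$ and another point of $[0,1]$, so concavity gives $\bar w(e)(1-\bar w(e))\le2w^\circ_e(1-w^\circ_e)$. Thus all stages succeed except with probability $8L2^{-5L}\le2^{-3L}$.

If $\beta_e$ is not halved in some stage, then from that stage on $\chi_e\le4\varrho_e^2/\beta_e$, with that stage's values on the right. If it is halved in every stage, then at the end $\chi_e\le4w^\circ_e(1-w^\circ_e)<2^{1-8L}$, because $\rho_e\le2w^\circ_e(1-w^\circ_e)$. In both cases the final $\chi_e$ is at most $2^{1-8L}+4\sum_{\text{stages}}\varrho_e^2/\beta_e$. Since $\min\{1,\cdot\}$ is subadditive,
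\[
\E_{S\sim\pi}U_{W'}(S,\bar w)\le m2^{1-8L}+4\cdot8L\cdot\frac{2\ee^5d}{N}\le\varepsilon .
\]
The number of rounds is $O(NL^5)=O(dL^6/\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Every round draws from $\pi(z)$ for some $z\in\cZ$, so the budget is respected. The running time follows from Lemmas~\ref{lem:explore} and~\ref{lem:plan}. For the analysis, let the algorithm finish all phases even if they extend beyond round $T$. All $2L$ calls succeed except with probability $2L2^{-2L}\le2^{-L}$. Steps 1 to 4 take place on this event, and they prove the following claim.
\begin{equation}\label{eq:claim}
\text{For }0\le k\le L,\text{ every point played after phase }k\text{ has shortfall at most }2\Delta_k .
\end{equation}
The case $k=0$ is trivial. Call phase $k$ \emph{regular} if
\begin{enumerate}
\item[(i)] $\cZ_k$ contains a witness $\zeta$ for $W_{k-1}$ of strength $\kappa=(1-3/L)^{k-1}$, and
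\item[(ii)] $\sigma_{k-1}\le10^5L^2\Delta_k$.
\end{enumerate}
Note that $\kappa\ge\ee^{-6}$. Phase $1$ is regular, with $\zeta=z^*$. Fix a regular phase $k\le L$ and write $\Delta=\Delta_k$. We show that \eqref{eq:claim} holds for this $k$. We also show that either all later shortfalls are nonpositive, or (i) and (ii) hold for $k+1$. By induction, this proves \eqref{eq:claim}.

\emph{Step 1: the target score is almost constant on $W_k$.} Since $\zeta\ge\kappa z^*$, \eqref{eq:price} gives $\ip{p_k}{z^*}\le\ee^6$. Suppose that $S',S''$ oversample a possibly random point $z$ with $\E\ip{p_k}{z}\le2$. Then \eqref{eq:price} also gives
\begin{equation}\label{eq:nu}
\E\,U_{W_k}(S^*\cup S'\cup S'')\le\varepsilon_k(1+\ee^6+8L)\le50L\varepsilon_k=:\nu .
\end{equation}
This applies to a uniformly random point of the list of phase $k-1$, because its mean $\bar z_{k-1}$ lies in $\cZ_k$. For that choice, let $\phi_1=|I(S^*,\bw)\setminus P|/n$ and $\phi_2=|P\setminus I(S^*,\bw)|/n$. Both are determined by $(S^*,S',S'')$ and the feedback of $S^*\cup S'\cup S''$. Both have mean at most $\sigma_{k-1}$ under $\bar w$. Put
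\[
D(w)=\gamma\big(f^*(w)-Q_{k-1}(w)\big)=\gamma\,\E_w[\phi_1-\phi_2],\qquad\bar D=D(\bar w).
\]
By Lemma~\ref{lem:change}(b), $|\E_w\phi_j-\E_{\bar w}\phi_j|\le6\sqrt{\sigma_{k-1}\nu}+9\nu$ for $j=1,2$. Using (ii) and $\nu=5\cdot10^{-8}\Delta/L^4$, we obtain
\begin{equation}\label{eq:flat}
|D(w)-\bar D|\le12\sqrt{\sigma_{k-1}\nu}+18\nu\le\Delta/L\qquad\forall w\in W_k .
\end{equation}

\emph{Step 2: later shortfalls.} Apply \eqref{eq:witness} at each pair $(z^i,w^i)$ of phase $k$, subtract $\gamma Q_{k-1}(w^i)$ from both sides, and average. With \eqref{eq:value}, \eqref{eq:stationary} and \eqref{eq:flat}, this gives
\begin{equation}\label{eq:Vlower}
V_k\ge\avg D(w^i)+\kappa\avg s(z^i,w^i)-2\tau_k\ge\bar D-\frac{2\Delta}{L}+\kappa\avg s(z^i,w^i).
\end{equation}
Every point $z$ played after phase $k$ lies in $\cZ_{k'}^+$ for some $k<k'\le L$, or in $\cZ_{L+1}$. Since $\lambda_{L+1}\le1+2/L$, it satisfies $J_k(z)\ge V_k-(1+2/L)\Delta$. Since $\bar w\in W_k$, its shortfall is
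\begin{equation}\label{eq:short}
\bar D-G_k(z,\bar w)\le\bar D-J_k(z)\le\bar D-V_k+(1+2/L)\Delta .
\end{equation}
By \eqref{eq:Vlower}, this is at most $(1+4/L)\Delta\le2\Delta$, as claimed. If the right side of \eqref{eq:short} is nonpositive, so are all later shortfalls. It remains to prove (i) and (ii) for $k+1$ when
\begin{equation}\label{eq:Vupper}
V_k<\bar D+(1+2/L)\Delta .
\end{equation}

\emph{Step 3: the new baseline is accurate.} By \eqref{eq:Vlower} and \eqref{eq:Vupper}, $\avg s(z^i,w^i)\le2\ee^6\Delta$. Since $\ee^{-L}\le\Delta$,
\[
\avg\sigma(z^i,w^i)\le48\ee^6L^2\Delta+2\Delta\le2\cdot10^4L^2\Delta .
\]
Each $z^i$ has $\ip{p_k}{z^i}\le2$, so \eqref{eq:nu} applies to it. Lemma~\ref{lem:change}(b) then gives $\sigma(z^i,\bar w)\le2\sigma(z^i,w^i)+18\nu$. Hence $\sigma_k\le5\cdot10^4L^2\Delta=10^5L^2\Delta_{k+1}$, which is (ii).

\emph{Step 4: a witness survives.} Taking $z=\zeta$ in \eqref{eq:witness} shows that $G_k(\zeta,w)\ge D(w)$ on $W_k$. By \eqref{eq:flat} and \eqref{eq:Vupper},
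\begin{equation}\label{eq:Jzeta}
J_k(\zeta)\ge\bar D-\Delta/L>V_k-(1+3/L)\Delta .
\end{equation}
Recall that $\zeta\in\cZ_k$ and $\ip{p_k}{\zeta}\le1$. So if $J_k(\zeta)\ge V_k-\Delta$, then $\zeta\in\cZ_{k+1}$ and (i) holds. Otherwise, for every $w\in W_k$,
\[
G_k(\bar z_k,w)\ge V_k-\tau_k>J_k(\zeta)+\Delta-\tau_k\ge\bar D+\Delta/L\ge D(w).
\]
This says that $F(\bar z_k,w)\ge\gamma f^*(w)$ on $W_k$, so $\bar z_k$ is a witness of strength $0$ for $W_k$. Therefore $\zeta'=(1-3/L)\zeta+(3/L)\bar z_k$ is a witness of strength $(1-3/L)^k$. By convexity, $\zeta'\in\cZ_k^+$ and $\ip{p_k}{\zeta'}\le\lambda_{k+1}$. By concavity of $J_k$, together with \eqref{eq:Jzeta} and \eqref{eq:value},
\[
V_k-J_k(\zeta')\le(1-9/L^2)\Delta+\tau_k\le\Delta .
\]
So $\zeta'\in\cZ_{k+1}$, which gives (i) and completes the proof of \eqref{eq:claim}.

\emph{Step 5: summation.} Let $z_t$ be the point used in round $t$, so that $\E f(S_t,\bar w)=n\,\E F(z_t,\bar w)$. If all calls succeed, phase $k$ has total shortfall at most $2\Delta_{k-1}\cdot O(dL^{13}/\Delta_k)=O(dL^{13})$, and the same bound holds for any initial part of it. The rounds after phase $L$ contribute at most $2\cdot2^{-L}T$. If a call fails, the total shortfall is at most $T$. Hence
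\[
\E\sum_{t=1}^Tf(S_t,\bar w)\ge\gamma T\cdot\OPT-3n2^{-L}T-O(ndL^{14}).
\]
Since $\OPT\ge1$ after the reduction of Section~\ref{sec:model}, this proves \eqref{eq:reward}.

For $L=\lceil\log_2(200n^2)\rceil$, \eqref{eq:margin} gives $\gamma-3n2^{-L}\ge\eta+\frac1{7n}-\frac3{200n}\ge\eta+\frac1{8n}$, and the bound on $R^\eta(T)$ follows. For $L=\lceil\log_2(200n^2T)\rceil$, we have $3n2^{-L}T\cdot\OPT\le1$, which gives the last assertion.\hfill$\square$

\subsection{Auxiliary Lemmas}
\begin{lemma}[L\"owner--Heinz inequality]\label{lem:lh}
If $0\prec X\preceq Y$ and $a\in[0,1]$, then $X^a\preceq Y^a$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound \cite{tropp}]\label{lem:chernoff}
Let $X_1,\dots,X_N$ be i.i.d.\ symmetric $d\times d$ matrices with $0\preceq X_i\preceq RI$ and $\E X_i=I$. For $a\in[0,1]$,
\[
\PP\Big(\Big\|\frac1N\sum_iX_i-I\Big\|>a\Big)\le2d\exp\Big(-\frac{Na^2}{3R}\Big).
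\]
\end{lemma}

\begin{lemma}[Online gradient ascent \cite{zinkevich}]\label{lem:ogd}
Let $z^1\in\cZ$, and let $z^{i+1}$ be the Euclidean projection of $z^i+\sqrt{n/N}\,g^i/\Lambda$ onto $\cZ$. If $\|g^i\|\le\Lambda$ for all $i$, then $\sum_{i=1}^N\ip{g^i}{\zeta-z^i}\le\Lambda\sqrt{nN}$ for every $\zeta\in\cZ$.
\end{lemma}

\section{Lower Bound on the Cumulative Scaled Regret}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k$ candidate nodes $u_1,\dots,u_k$, a hub and $n-k-1$ followers, and let $n'=n-k\ge n/2$. Candidate $u_i$ has one edge, to the hub, whose feature is the $i$th unit vector. The hub has an edge to each follower, whose feature is the $(k+1)$st unit vector. Candidates cost $1$, all other nodes cost $n$, and $B=T$.

Let $\mu=\min\{T,k/16\}$ and $p=\mu/T$. In every instance the follower edges have weight $1$. In instance $0$ all candidate edges have weight $0$. Instance $i\ge1$ differs from it only in that the edge of $u_i$ has weight $p$. Seeding $u_i$ in every round shows that $T\cdot\OPT\ge T+\mu n'$ in instance $i$.

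The budget holds in instance $0$, so some $i$ has $\sum_t\PP_0(u_i\in S_t)\le T/k$. In instance $i$, call a round a \emph{hit} if $u_i$ is seeded and its edge succeeds. A history without hits is no more likely in instance $i$ than in instance $0$. So the first hit occurs in round $t$ with probability at most $p\,\PP_0(u_i\in S_t)$, and some hit occurs with probability at most $\mu/k$. After the first hit, the expected number of further hits is at most $pT=\mu$. The expected number of hits is therefore at most $(\mu/k)(1+\mu)\le\mu/8$.

The reward of a round is at most $\bc(S_t)$, plus $n'$ if the round is a hit. So the expected total reward in instance $i$ is at most $T+n'\mu/8$. Since $1/\eta<2$ and $T\le n\mu/8$,
\[
R^\eta(T)\ge T+\mu n'-2\Big(T+\frac{n'\mu}8\Big)\ge\frac{3n\mu}8-T\ge\frac{n\mu}4\ge\frac{n\min\{T,k\}}{64}.\qedhere
\]
\end{proof}

\section{Proofs of offline results}\label{app:offline}
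\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Fix a node $v$, the realization $\bw$ and the set $S^*$. Let $y=z(R_v)\in[0,q]$, $y^*=|S^*\cap R_v|$ and $\iota=\min\{1,y^*\}$. Thus $\iota$ indicates the event $v\in I(S^*,\bw)$, and $h(\iota)=\gamma\iota$. Put $X=(\min\{1,y\}-\iota)^2$.

On $[0,q]$ we have $h'\ge0$ and $h''\le0$. On $[0,1]$ we have $-h''\ge(1-1/q)^{q-1}\ge1/\ee$. Therefore
\[
h(y)+h'(y)(y^*-y)\ge h(y)+h'(y)(\iota-y)=\gamma\iota+\int_\iota^y(-h''(t))(t-\iota)\,dt\ge\gamma\iota+\frac{X}{2\ee}.
\]
Average over a uniform $v$, over $\bw$ and over $S^*$. Since $\E_{S^*}y^*=z^*(R_v)$, we get
\begin{equation}\label{eq:curv}
F(z,w)+\ip{\nabla F(z,w)}{z^*-z}\ge\gamma f^*(w)+\frac{\E X}{2\ee}.
\end{equation}

Given $\bw$, each of $S',S''$ meets $R_v$ with probability $a=1-(1-y/q)^{2Lq}$, and $1-\ee^{-2Ly}\le a\le\min\{1,2Ly\}$. Given $\bw$ and $S^*$, the node $v$ lies in $P\,\triangle\,I(S^*,\bw)$ with probability $|a^2-\iota|$. There are three cases.
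\begin{itemize}
\item If $\iota=0$, this probability is $a^2\le4L^2X$.
\item If $\iota=1$ and $y<1/2$, it is at most $1\le4X$.
\item If $\iota=1$ and $y\ge1/2$, it is at most $2(1-a)\le2\ee^{-L}$.
\end{itemize}
Hence $\sigma(z,w)\le4L^2\E X+2\ee^{-L}$. Since $8\ee\le24$, we have $\E X/(2\ee)\ge s(z,w)$, and \eqref{eq:curv} gives the theorem.
\end{proof}

\section{Simulation of $J_k$ and the Two Subroutines}\label{app:sub}
Throughout this section, all earlier calls are assumed to have succeeded. In particular $\bar z_{j-1}\in\cZ_j$ for each phase $j$ reached so far, so $\cZ_j$ is nonempty.

\subsection{Evaluating the score}
\begin{lemma}\label{lem:eval}
Suppose that $W_j$ and $p_j$ have been computed. Given $z\in\cZ$ with $\ip{p_j}{z}\le2$, we can efficiently find $w\in W_j$, a number $\hat J$ and a vector $\hat g\in[0,1]^\cV$ such that
\[
G_j(z,w)\le\hat J\le J_j(z)+\tau_j,\qquad\|\hat g-\nabla F(z,w)\|_1\le\tau_j .
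\]
\end{lemma}

\begin{proof}
Let $S\sim\pi(z)$, and let $S',S''$ oversample a uniformly random point of the list of phase $j-1$. The variable $\phi=\frac12+\frac1{2n}(|I(S,\bw)|-\gamma|P|)$ lies in $[0,1]$, and $\E_w\phi=(1+G_j(z,w))/2$. By \eqref{eq:price} and $\bar z_{j-1}\in\cZ_j$,
\[
\E\,U_{W_j}(S\cup S'\cup S'')\le\varepsilon_j(3+4L)\le\tau_j/24 .
\]
Lemma~\ref{lem:change}(c), with $\tau=\tau_j/8$, yields $w\in W_j$ with $G_j(z,w)\le J_j(z)+\tau_j/2$. To get $\hat J$, simulate $G_j(z,w)$ to accuracy $\tau_j/4$ and add $\tau_j/4$. To get $\hat g$, simulate each coordinate $\frac1n\sum_v\E_w[h'(z(R_v))\ind\{u\in R_v\}]$ of the gradient to accuracy $\tau_j/n$.
\end{proof}

\subsection{Optimizing over the surviving points}
The prices constructed in Appendix~\ref{app:explore} have entries at most $2^{8L}$. The next lemma uses this only for price vectors that have already been computed.

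\begin{lemma}\label{lem:solver}
In phase $k$, let $g$ be an efficient rule that assigns to each $z\in\cZ_k^+$ a vector of norm at most $\Lambda:=2^{9L}$. We can efficiently find a nonempty list of points $z^i\in\cZ_k^+$ with
\[
\avg\ip{g(z^i)}{\zeta-z^i}\le\tau_k\qquad\forall\zeta\in\cZ_k .
\]
Once $p_k$ is available, we can also ensure that $g$ is called, and points are listed, only where $\ip{p_k}{z}\le\lambda_{k+1}$.
\end{lemma}

\begin{proof}
Run the iteration of Lemma~\ref{lem:ogd} for $N=\lfloor n\Lambda^2/\tau_k^2\rfloor+1$ steps. The set $\cZ$ is a cube cut by one half-space, so the projection can be computed by sorting. At the current point $z$, choose the direction by the first of the following rules that applies.
\begin{enumerate}
\item If $\ip{p_j}{z}>\lambda_{k+1}$ for some available $p_j$, reject $z$ and use the direction $-p_j$. Every $\zeta\in\cZ_k$ satisfies $\ip{-p_j}{\zeta-z}\ge\lambda_{k+1}-\lambda_k\ge\tau_k$.
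\item Apply Lemma~\ref{lem:eval} for each $j<k$. If some $j$ gives $\hat J<V_j-\lambda_k\Delta_j-2\tau_j$, reject $z$ and use the corresponding $\hat g$. For $\zeta\in\cZ_k$, concavity gives
\[
\ip{\nabla F(z,w)}{\zeta-z}\ge G_j(\zeta,w)-G_j(z,w)\ge J_j(\zeta)-\hat J>2\tau_j .
\]
Hence $\ip{\hat g}{\zeta-z}\ge\tau_j\ge\tau_k$.
\item Otherwise, add $z$ to the list and use $g(z)$. In this case $J_j(z)\ge V_j-\lambda_k\Delta_j-3\tau_j\ge V_j-\lambda_{k+1}\Delta_j$ for all $j<k$, so $z\in\cZ_k^+$.
\end{enumerate}
Fix $\zeta\in\cZ_k$. By Lemma~\ref{lem:ogd}, the $N$ inner products of the directions with $\zeta-z$ sum to less than $N\tau_k$. Each rejected step contributes at least $\tau_k$. So some step is not rejected, and the average over the listed steps is below $\tau_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}\label{app:explore}
Let $\varepsilon=\varepsilon_k/(300L)$ and $\delta=\varepsilon/n$. Since $L\ge10$, we have $\varepsilon\ge2^{-7L}$ and $\delta\ge2^{-8L}$. The routine \texttt{EXPLORE} starts with $A=\cV$ and $W=W_{k-1}$. It repeats the following three steps until $A$ is empty, and then returns $W_k=W$ and $p_k$.

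\emph{Choose a point.} Apply Lemma~\ref{lem:solver} with $g_u(z)=\ind\{u\in A\}/(|A|(z_u+\delta))$, and let $z\in\cZ_k^+$ be the average of the resulting list. Since $\ip{g(z^i)}{z^i}\le1$, we have $\avg\ip{g(z^i)}{\zeta}\le2$ for all $\zeta\in\cZ_k$. By Jensen's inequality,
\begin{equation}\label{eq:fair}
\sum_{u\in A}\frac{\zeta_u}{z_u+\delta}\le2|A|\qquad\forall\zeta\in\cZ_k .
\end{equation}

\emph{Play it.} Apply Lemma~\ref{lem:estimate} with $\pi(z)$ and $\varepsilon$, and replace $W$ by the smaller box. Write $U(\cdot)=U_W(\cdot,w^\circ)$ for the new box, and let $S_0\sim\pi(z)$. Lemma~\ref{lem:change}(a) gives $\E\,U(S_0)\le\ee^2\varepsilon$. Let $a_u=\E[U(S_0\cup\{u\})-U(S_0)]$. One further draw would increase $\E\,U(S_0)$ by $\sum_uz_ua_u/q$. By submodularity, each of the $q$ draws that form $S_0$ gains at least that much in expectation. Hence $\sum_uz_ua_u\le\ee^2\varepsilon$.

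\emph{Price half of the nodes.} By simulation, find $\hat a_u$ with $a_u\le\hat a_u\le\min\{1,a_u+\delta\}$. Then $\sum_u(z_u+\delta)\hat a_u\le\ee^2\varepsilon+2n\delta\le10\varepsilon$. Let $A'$ consist of the $\lceil|A|/2\rceil$ nodes of $A$ with the smallest values of $(z_u+\delta)\hat a_u$. Each of these values is at most $20\varepsilon/|A|$. Set
\[
p_{k,u}=\frac1{2L|A|(z_u+\delta)}\qquad\text{for }u\in A',
\]
so that $a_u\le40L\varepsilon\,p_{k,u}$ on $A'$. Then remove $A'$ from $A$.

\medskip
There are at most $\lfloor\log_2n\rfloor+1\le L$ repetitions, and their sets $A'$ partition $\cV$. For $\zeta\in\cZ_k$, each $A'$ contributes at most $1/L$ to $\ip{p_k}{\zeta}$, by \eqref{eq:fair}. This proves the first part of \eqref{eq:price}.

For the second part, fix $S\subseteq\cV$ and one repetition, with box $W\supseteq W_k$. Lemma~\ref{lem:change}(a), monotonicity and submodularity give
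\[
U_{W_k}(S\cap A')\le\ee^2U(S\cap A')\le\ee^2\Big(\E\,U(S_0)+\sum_{u\in S\cap A'}a_u\Big)\le\ee^4\varepsilon+40\ee^2L\varepsilon\,p_k(S\cap A').
\]
Summing over the repetitions and using subadditivity, we get $U_{W_k}(S)\le300L\varepsilon(1+p_k(S))=\varepsilon_k(1+p_k(S))$.

The number of rounds is $O(L\cdot dL^6/\varepsilon)=O(dL^{13}/\Delta_k)$. Lemma~\ref{lem:estimate} is applied at most $L$ times, each time conditionally on the past. Including the simulations, the failure probability is at most $(L+1)2^{-3L}\le2^{-2L}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:plan}}
The routine \texttt{PLAN} applies Lemma~\ref{lem:solver}, including the constraint $\ip{p_k}{z}\le\lambda_{k+1}$. At each listed point $z^i$ it calls Lemma~\ref{lem:eval} with $j=k$, obtains $(w^i,\hat J^i,\hat g^i)$ and uses the direction $\hat g^i$. It returns the pairs $(z^i,w^i)$ and $V_k=\avg\hat J^i$.

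By Lemma~\ref{lem:eval} and concavity of $J_k$,
\[
\avg G_k(z^i,w^i)\le V_k\le\avg J_k(z^i)+\tau_k\le J_k(\bar z_k)+\tau_k ,
\]
which is \eqref{eq:value}. Replacing $\hat g^i$ by $\nabla F(z^i,w^i)$ changes each inner product in Lemma~\ref{lem:solver} by at most $\tau_k$, which gives \eqref{eq:stationary}. By convexity, $\bar z_k\in\cZ_k^+$ and $\ip{p_k}{\bar z_k}\le\lambda_{k+1}$. Together with \eqref{eq:value}, this shows that $\bar z_k\in\cZ_{k+1}$. Only the simulations can fail, and they do so with probability at most $2^{-3L}$.\hfill$\square$

\end{document}
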